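\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Ci}{\mathsf{C}}
\newcommand{\To}{\mathsf{T}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{On uniform stability of spectral R\'enyi divergence minimization under trends and sinusoids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}: Takabatake and Yano showed that a fixed number of gradient steps on the spectral R\'enyi divergence is asymptotically unaffected by an outlier at one pair of Fourier frequencies. We strengthen this theorem to a bound that is uniform over all iterations and linear in the number of outliers. We then contaminate the time series itself by any solution of a linear recurrence of order $k$, such as a polynomial trend or $k/2$ sinusoids of arbitrary frequencies and amplitudes. One such sinusoid destroys stability for every tapered or smoothed periodogram. A Capon pilot restores it. With a matrix form of the divergence, the whole path moves by $O(k/n)$ for a series of length $n$, from every initial value in a class of models that includes autoregressions. The resulting estimate attains the minimax rate $n^{-1/2}+k/n$ without knowledge of $k$. With a shorter window, it is asymptotically efficient for Gaussian series when $k=o(\sqrt n)$.

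\section{Introduction}

Records in geodesy, seismology and signal processing often contain drifts and periodic components on top of a stationary noise whose spectrum is of interest. The number, frequencies and sizes of these components are rarely known. The likelihood of \citet{Whittle} reacts strongly to whatever remains of them after detrending.

A standard remedy is to limit the influence of each periodogram ordinate. Peak-insensitive estimates of this kind go back to \citet{Chiu} and \citet{vonSachs}. Recently, \citet{GG} obtained a clipped Whittle score that is locally minimax under shrinking contamination of the ordinates. The spectral R\'enyi divergence also has a bounded score, and its resistance to peaks was noted by \citet{ZT}.

\citet{TY} brought optimization into this picture. Their main result (Theorem~3) compares gradient descent on the spectral R\'enyi divergence with and without an arbitrarily large spike in the pilot spectral estimate. It says that the two $m$-th iterates become close as $n\to\infty$. The number $m$ is fixed there, so the theorem does not cover the limit of the algorithm. Moreover, the spike occupies one pair of Fourier frequencies, whereas a trend or a sinusoid off the Fourier grid leaks into all ordinates.

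This paper removes these restrictions. We show the following.
\begin{enumerate}
\item[(i)] From a regular initial value, the entire path moves by $O(k/n)$ when $k$ ordinates are altered. For a matrix form of the divergence, the same holds when any solution of a linear recurrence of order $k$ is added to the series. The original divergence with a Capon pilot satisfies an analogous bound (Theorem~\ref{thm:main}). In autoregressive and several other models, suitably parametrized, every initial value is regular (Proposition~\ref{prop:global}).
\item[(ii)] No pilot that is a nonnegative quadratic form in the data withstands a single sinusoid, even for one step (Proposition~\ref{prop:fail}).
\item[(iii)] The matrix form attains the minimax rate $n^{-1/2}+k/n$, and it can be made efficient if $k=o(\sqrt n)$ (Theorem~\ref{thm:stat}).
\end{enumerate}

The practical meaning is that the disturbances need not be counted, separated, located or subtracted. For comparison, \citet{Ostrovskii} estimates signals of the same class in white noise. The minimax mean squared error of that task is at least of order $(k/n)\log(en/k)$, while our rate for the noise spectrum has no logarithm. We know of no earlier rate-optimal result for spectral parameters under this class of disturbances.

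Several of our tools are classical. These are the low rank of Hankel matrices of recurrent sequences (due to Kronecker), rank and Lipschitz bounds for spectral statistics \citep{BS,GZ}, circulant approximation \citep{Gray}, and perturbation recursions for gradient methods \citep{HRS}. Our contribution rests on two observations. First, the R\'enyi gradient is controlled by the \emph{rank} of a disturbance, whatever its size. Second, after the series is folded into a complex one, a single model-free constant removes the bias, even for windows of length proportional to $n$.

Section~\ref{sec:div} sets up the objectives, Section~\ref{sec:path} treats optimization paths, and Section~\ref{sec:stat} treats estimation error. Section~\ref{sec:disc} lists limitations. The longer proofs are collected in the appendices.

\section{Spectral R\'enyi divergence}\label{sec:div}

Fix $\alpha\in(0,1)$ and put $\beta=1-\alpha$. Let $\Theta\subset\R^d$ be compact and convex with nonempty interior, and let $S_\theta:[-\pi,\pi]\to(0,\infty)$ be even and integrable. Let $\Omega_n$ be the set of the $n$ Fourier frequencies in $(-\pi,\pi]$. For a pilot estimate $\widetilde I_n$, the discrete spectral R\'enyi divergence is
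\[
D^{(n)}_\alpha[\widetilde I_n:S_\theta]=\frac1{\beta n}\sum_{\omega\in\Omega_n}\big[\log\{\alpha S_\theta+\beta\widetilde I_n\}-\alpha\log S_\theta-\beta\log\widetilde I_n\big](\omega).
\]
We drop the last term, which is free of $\theta$, and so allow any $\widetilde I_n\ge0$. The associated score is
\[
\psi(u)=\frac{u-1}{\alpha+\beta u}=\frac1\beta\Big(1-\frac1{\alpha+\beta u}\Big),\qquad u\ge0 .
\]
It is concave and increases strictly from $-1/\alpha$ to $1/\beta$.

We write $\av f=(2\pi)^{-1}\int_{-\pi}^\pi f$, $\hat f(j)=\av{fe^{-\ii j\,\cdot}}$ and $\To_p(f)=(\hat f(s-t))_{s,t\le p}$. The trace, Frobenius and operator norms are $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_\op$. Positive constants $C,c$ may change from line to line. They never depend on the data, the sample size, the contamination or the iteration number. Probabilities and expectations of suprema are outer ones.

\subsection{A matrix form of the divergence}

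For Hermitian $p\times p$ matrices $T_\theta\succ0$ and $R\succeq0$, consider
\begin{equation}\label{eq:L}
L(\theta)=\frac1{\beta p}\big\{\log\det(\alpha T_\theta+\beta R)-\alpha\log\det T_\theta\big\}.
\end{equation}
Up to a factor and a term free of $\theta$, this is the R\'enyi divergence between centered Gaussian laws with covariances $R$ and $T_\theta$. It is also called the log-determinant $\alpha$-divergence \citep{CM}. Differentiation gives
\begin{align}
\partial_iL(\theta)&=\frac{\alpha}{\beta p}\tr\big[\{(\alpha T_\theta+\beta R)^{-1}-T_\theta^{-1}\}\partial_iT_\theta\big]\notag\\
&=-\frac\alpha p\tr\big[\psi(T_\theta^{-1/2}RT_\theta^{-1/2})\,T_\theta^{-1/2}(\partial_iT_\theta)T_\theta^{-1/2}\big].\label{eq:grad}
\end{align}

Given data $x\in\R^n$ and a window length $2\le p\le\alpha n/4$, put $n'=\lfloor n/2\rfloor$ and $N=n'-p+1>n/4$. Fold the series and form its $p\times N$ Hankel matrix:
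\[
z_t=\frac{x_t+\ii x_{t+n'}}{\sqrt{4\pi}},\qquad Y(x)=N^{-1/2}(z_{s+t-1})_{s\le p,\,t\le N},\qquad R(x)=Y(x)Y(x)^*.
\]
Let $Y_0$ and $R_0$ be these matrices when $z_1,\dots,z_{n'}$ are replaced by independent standard complex Gaussian variables $\varepsilon_1,\dots,\varepsilon_{n'}$. Each entry of $R_0-I$ is an average of $N$ uncorrelated centered variables of variance one. Hence
\begin{equation}\label{eq:R0}
\E R_0=I,\qquad \E\|R_0-I\|_F^2=p^2/N .
\end{equation}

Define $c_n$, which depends only on $(\alpha,n,p)$, by
\begin{equation}\label{eq:cn}
\E\tr\psi(c_nR_0)=0 .
\end{equation}
This equation has a unique solution, and $1\le c_n\le36/\beta$. Indeed, a uniformly chosen eigenvalue $u$ of $R_0$ has mean $1$ and variance $p/N$. The function $c\mapsto\E\psi(cu)$ is continuous and strictly increasing, and it is nonpositive at $c=1$ by concavity. Cantelli's inequality gives $\Pr(u\le1/4)\le\frac{16}9\frac p{p+N}\le\frac{8\alpha}9$. Thus $\E(\alpha+36u)^{-1}\le\frac89+\frac19$, that is, $\E\psi(36u/\beta)\ge0$.

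\subsection{Robustness of the gradient}

Our class of disturbances in the time domain is
\[
\mathcal H_k=\Big\{h\in\R^n:\ \text{for some }q\in\R^{k+1}\setminus\{0\},\ \sum_{j=0}^kq_jh_{t+j}=0\ \ (1\le t\le n-k)\Big\}.
\]
It contains all polynomials of degree less than $k$. It also contains every sum $\sum_lP_l(t)\varrho_l^t\cos(A_lt+\phi_l)$ with polynomials $P_l$ such that $\sum_l2(\deg P_l+1)\le k$.

We study three schemes. Each specifies a clean objective $L_n$ of the form \eqref{eq:L} and a set $\mathcal C_k$ of contaminated objectives.
\begin{description}
\item[(P) Any pilot.] Here $L_n=D_\alpha^{(n)}[\widetilde I_n:S_\theta]$, which is \eqref{eq:L} with $p=n$ and diagonal matrices. The set $\mathcal C_k$ arises by replacing at most $k$ ordinates of $\widetilde I_n$ with arbitrary nonnegative numbers.
\item[(C) Capon pilot.] Here $L_n=D_\alpha^{(n)}[J:S_\theta]$, where $\tau>0$ is fixed and
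\[
J(\omega)=\frac1{e_\omega^*(\tau I+R(x))^{-1}e_\omega}-\tau\ge0,\qquad e_\omega=p^{-1/2}(e^{\ii s\omega})_{s\le p}.
\]
This is the estimate of \citet{Capon} with diagonal loading. The set $\mathcal C_k$ arises by replacing $x$ with $x+h$, $h\in\mathcal H_k$.
\item[(T) Toeplitz form.] Here $L_n$ is \eqref{eq:L} with $T_\theta=\To_p(S_\theta)$ and $R=c_nR(x)$. Again $\mathcal C_k$ arises by replacing $x$ with $x+h$, $h\in\mathcal H_k$.
\end{description}
The setting of \citet{TY} is contained in (P) with $k=2$.

\begin{assumption}\label{as:model}
The map $\theta\mapsto\log S_\theta(\omega)$ is $C^3$ on a neighborhood of $\Theta$, and its derivatives of orders one to three are bounded uniformly in $(\theta,\omega)$. In scheme (C), $\log S_\theta(\omega)$ is bounded as well.
\end{assumption}

Let $U_1>0$ bound $\|\nabla\log S_\theta\|$, let $U_2$ bound $\|\nabla^2\log S_\theta\|_\op$, and put $\Lambda=(1+\alpha)(U_1^2+U_2)/\beta$. Let $\mathcal K$ be the set of $C^2$ functions on $\Theta$, taken modulo constants, with $\|\nabla L\|\le U_1/\beta$, $\|\nabla^2L\|_\op\le\Lambda$ and a $\Lambda'$-Lipschitz Hessian. We equip it with the metric
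\[
\rho(L,L')=\sup_{\theta\in\Theta}\|\nabla L(\theta)-\nabla L'(\theta)\|.
\]

\begin{proposition}\label{prop:grad}
Under Assumption~\ref{as:model}, there are constants $\Lambda'$ and $K$, depending only on $\alpha$, $\tau$ and the model, such that all the above objectives belong to $\mathcal K$ and
\[
\sup_{L'\in\mathcal C_k}\rho(L_n,L')\le Kk/p .
\]
In (P) and (T) one may take $K=2U_1/\beta$.
\end{proposition}

\begin{proof}
Let $M$ be $T_\theta$ or $\alpha T_\theta+\beta R$, and differentiate along a unit vector. The map from $S_\theta$ to $T_\theta$ is linear and preserves order. Therefore
\[
\pm M'\preceq U_1M,\qquad -U_2M\preceq M''\preceq(U_1^2+U_2)M,\qquad \pm M'''\preceq CM .
\]
The second derivative of $\log\det M$ is $\tr(M^{-1}M'')-\tr\{(M^{-1}M')^2\}$, which is at most $p(U_1^2+U_2)$ in absolute value. The third is likewise $O(p)$. Together with \eqref{eq:grad}, this proves membership in $\mathcal K$.

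For $a,b>0$ put $G(Y)=(aI+bYY^*)^{-1}$. With $\Delta=Y'-Y$ we have
\[
G(Y)-G(Y')=b\,G(Y)(\Delta Y'^*+Y\Delta^*)G(Y').
\]
Since $0\preceq G\preceq I/a$ and $\|G(Y)Y\|_\op\le(4ab)^{-1/2}$, it follows that
\begin{equation}\label{eq:res}
\|G(Y)-G(Y')\|_1\le\min\big\{2a^{-1}\operatorname{rank}\Delta,\ b^{1/2}a^{-3/2}\|\Delta\|_1\big\}.
\end{equation}
If $h\in\mathcal H_k$ and $k<p$, the $p-k$ shifts of the vector $q$ are linearly independent and lie in the left kernel of $Y(h)$. Hence $\operatorname{rank}Y(h)\le k$, which is trivial for $k\ge p$. For (T), apply \eqref{eq:res} to $\sqrt{c_n}\,T_\theta^{-1/2}Y(x)$ and its contaminated version with $(a,b)=(\alpha,\beta)$, and use \eqref{eq:grad}. For (P), at most $k$ values of $\psi$ in \eqref{eq:grad} change, each by at most $1/(\alpha\beta)$.

For (C), put $y=1/(J+\tau)\in(0,1/\tau]$. Then
\begin{equation}\label{eq:mob}
\psi(J/S)=\frac{1-(\tau+S)y}{\alpha Sy+\beta(1-\tau y)} .
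\end{equation}
The denominator is at least $\min(\beta,\alpha S/\tau)$, so each $y$-derivative of \eqref{eq:mob} is bounded. Since $\sum_{\omega\in\Omega_n}e_\omega e_\omega^*=(n/p)I$, every Hermitian matrix $A$ satisfies
\begin{equation}\label{eq:frame}
n^{-1}\sum_{\omega\in\Omega_n}|e_\omega^*Ae_\omega|\le\|A\|_1/p .
\end{equation}
Now apply \eqref{eq:res} with $(a,b)=(\tau,1)$.
\end{proof}

\section{Optimization paths}\label{sec:path}

We first prove stability of the whole path in the three schemes. We then show why the periodogram cannot be kept when the contamination acts on the series.

\subsection{Stable optimization path over all iterations}

Fix $\theta^{(0)}\in\Theta$ and step sizes $\gamma_m>0$, and put $\Gamma_m=\sum_{j<m}\gamma_j$. The path of an objective $L$ is
\[
\theta^{(m+1)}[L]=\Pi\big(\theta^{(m)}[L]-\gamma_m\nabla L(\theta^{(m)}[L])\big),
\]
where $\Pi$ is the Euclidean projection onto $\Theta$. \citet{TY} assume that all paths stay in $\operatorname{int}\Theta$, in which case $\Pi$ has no effect. We call $\theta^{(0)}$ \emph{regular} for $L$ if the path converges to a point $\theta^\dagger\in\operatorname{int}\Theta$ with $\nabla L(\theta^\dagger)=0$ and $\nabla^2L(\theta^\dagger)\succ0$.

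For probabilistic statements, the data are $X=(X_1,\dots,X_n)$, and we use the norm $\|f\|_{\mathcal W}=\sum_j(1+|j|)|\hat f(j)|$ on continuous periodic functions.

\begin{assumption}\label{as:data}
We have $X_t=\sum_{j\in\mathbb Z}b_j\xi_{t-j}$, where $\sum_j|b_j|<\infty$ and the $\xi_j$ are i.i.d.\ with mean zero, variance one and a finite fourth moment. Its spectral density $S_*$ satisfies $\|\log S_*\|_{\mathcal W}<\infty$. The norms $\|\log S_\theta\|_{\mathcal W}$ and $\|\partial_i\log S_\theta\|_{\mathcal W}$ are bounded on $\Theta$.
\end{assumption}

Compact families of stationary invertible ARMA spectra satisfy the conditions on the model. The density $S_*$ need not belong to the model.

For a law $\nu$ on $[0,\infty)$ with finite mean, put $\Psi_\nu(r)=\int\psi(ru)\,\nu(\dd u)$ and
\[
L_\nu(\theta)=\frac1\beta\Big\langle\int\log(\alpha S_\theta+\beta uS_*)\,\nu(\dd u)-\alpha\log S_\theta\Big\rangle .
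\]
Then $\nabla L_\nu=-\alpha\av{\Psi_\nu(S_*/S_\theta)\nabla\log S_\theta}$. Let $\mathcal N$ be the weakly compact set of laws with $\Psi_\nu(1)=0$ and mean at most $36/\beta$. The \emph{population objectives} are the following functions.
\begin{center}
\begin{tabular}{lll}
Scheme & Regime as $n\to\infty$ & Population objectives\\\hline
(P) & $\widetilde I_n$ is the periodogram & $L_\nu$ with $\nu=\mathrm{Exp}(1)$\\
(C) & $p\to\infty$, $p/n\to0$ & $L_\nu$ with $\nu=\delta_1$\\
(T) & $p\to\infty$, $p\le\alpha n/4$ & $L_\nu$ with $\nu\in\mathcal N$
\end{tabular}
\end{center}

\begin{theorem}[Stability of the whole optimization path]\label{thm:main}
Let Assumption~\ref{as:model} hold, and consider any of the three schemes.
\begin{enumerate}
\item[(a)] For all data, all step sizes and all $n,p,k,m$,
\[
\sup_{L'\in\mathcal C_k}\|\theta^{(m)}[L']-\theta^{(m)}[L_n]\|\le K\Gamma_me^{\Lambda\Gamma_m}\,k/p .
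\]
\item[(b)] Let $\sup_m\gamma_m<2/\Lambda$, and let $\theta^{(0)}$ be regular for every member of a compact set $\mathcal L\subset\mathcal K$. There are $\eta,C>0$, independent of $n$ and $p$, such that $\rho(L_n,\mathcal L)\le\eta$ implies
\begin{equation}\label{eq:main}
\sup_{m\ge0}\ \sup_{L'\in\mathcal C_k}\|\theta^{(m)}[L']-\theta^{(m)}[L_n]\|\le C\,\frac kp\qquad\text{for all }k\ge0 .
\end{equation}
\item[(c)] Let Assumption~\ref{as:data} hold in one of the tabulated regimes. Let $\sup_m\gamma_m<2/\Lambda$, and let $\theta^{(0)}$ be regular for the population objectives. Then \eqref{eq:main} holds with probability at least $1-C/n$. For Gaussian $X$ the probability is at least $1-Ce^{-cn}$, so that almost surely \eqref{eq:main} holds for all large $n$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} contains the proof. The bound \eqref{eq:main} is $O(k/n)$ in (P), and also in (T) with $p=\lfloor\alpha n/4\rfloor$. In (C) it tends to zero for any $k=o(n)$ if $p$ is chosen suitably. The contamination may depend on the data.

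In (P), the proof of (a) needs only $U_1$ and a Lipschitz constant for the gradient. Assumption~1 of \citet{TY} supplies both. For convex $\Theta$, their Theorem~3 is thus the case of (a) with $k=2$ and $m$ fixed.

We next verify regularity in standard models. Put $F(\theta)=\frac12\av{\nabla\log S_\theta\,\nabla\log S_\theta^\top}$. Call the model \emph{identifiable} if $\theta\mapsto S_\theta$ is injective and $F$ is nonsingular on $\Theta$. For a population objective $L_\nu$, define $\kappa$ by $\Psi_\nu(1/\kappa)=0$. In (C) and (T) we have $\kappa=1$. In (P), $\kappa$ depends only on $\alpha$ and is the scale bias caused by the raw periodogram.

\begin{proposition}[Regular initial values]\label{prop:global}
Let Assumptions~\ref{as:model} and~\ref{as:data} hold for an identifiable model. Suppose that $\kappa S_*=S_{\theta^\dagger}$ with $\theta^\dagger\in\operatorname{int}\Theta$, that $\sup_m\gamma_m<2/\Lambda$, and that $\Gamma_m\to\infty$. In either of the following cases, $\theta^{(0)}$ is regular for the population objective $L_\nu$, with limit $\theta^\dagger$.
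\begin{enumerate}
\item[(i)] The map $\theta\mapsto\varphi(S_\theta(\omega))$ is affine for every $\omega$, where $\varphi\in C^1(0,\infty)$ has a nonvanishing derivative. The initial value is arbitrary.
\item[(ii)] The model is ARMA$(r,s)$, smoothly parametrized with $d=r+s+1$, and the path of $L_\nu$ stays in a compact subset of $\operatorname{int}\Theta$.
\end{enumerate}
\end{proposition}

The proof, in Appendix~\ref{app:global}, is a sign argument. Its counterpart for the Gaussian likelihood of ARMA models is the uniqueness theorem of \citet{AS}. Case (i) covers autoregressions parametrized by the cosine coefficients of $1/S_\theta$, with $\varphi(s)=1/s$. It also covers moving average and variance component models, with $\varphi(s)=s$, and exponential models, with $\varphi=\log$.

\begin{remark}(The order $k/n$ is sharp)
In (P), take $S_\theta=e^\theta$, $\widetilde I_n\equiv1$ and $\theta^{(0)}=0$. The clean path is constant. Sending $k$ ordinates to infinity moves the first iterate by $\gamma_0\alpha k/(\beta n)$, unless it reaches the boundary.
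\end{remark}

\begin{remark}(Regularity cannot be dropped)
Take $\log S_\theta=\theta^2+\theta\cos\omega$, $\Theta=[-1,1]$, $\theta^{(0)}=0$ and $\widetilde I_n\equiv b$. For $n\ge3$ the clean path stays at $0$, where the second derivative of $L_n$ is $-\alpha\{2\psi(b)-b\psi'(b)/2\}$. This is negative for large $b$. Now raise the ordinate at $\omega=0$. For large $n$, the new objective has a negative slope at $0$ and is concave on an interval $[0,r]$ that does not depend on $n$. If $\Gamma_m\to\infty$, its path leaves this interval. A related example appears in \citet{CP}.
\end{remark}

\subsection{Unstable optimization path with quadratic pilots}

Raw, tapered and multitaper periodograms, and their averages with nonnegative weights, are nonnegative quadratic forms in the data. All of them fail under contamination in the time domain.

\begin{proposition}\label{prop:fail}
Let Assumption~\ref{as:model} hold and fix $n$. Let $\widetilde I_n(\omega)=x^\top B_\omega x$, where each $B_\omega$, $\omega\in\Omega_n$, is a nonzero real positive semidefinite matrix. Let $L^z$ be $D_\alpha^{(n)}[\widetilde I_n:S_\theta]$ computed from the series $x_t+z\cos(At)$. For all but finitely many $A\in[0,\pi]$, and for all $x$ and $m$,
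\[
\lim_{z\to\infty}\theta^{(m)}[L^z]=\theta^{(m)}[L^\infty],\qquad\text{where}\quad L^\infty(\theta)=-\frac\alpha{\beta n}\sum_{\omega\in\Omega_n}\log S_\theta(\omega).
\]
In particular, the limiting path does not depend on the data.
\end{proposition}

\begin{proof}
Choose $v_\omega\ne0$ with $B_\omega\succeq v_\omega v_\omega^\top$. The nonzero trigonometric polynomial $A\mapsto\sum_tv_{\omega,t}\cos(At)$ has finitely many zeros in $[0,\pi]$. If $A$ avoids these zeros for every $\omega$, all ordinates tend to infinity with $z$. Then $\rho(L^z,L^\infty)\to0$ by \eqref{eq:grad}, and induction on $m$ finishes the proof.
\end{proof}

For example, let $S_\theta=e^\theta$ and $\theta^{(0)}=0$, and suppose that $\Pi$ is inactive in the first step. Let $\bar I$ be the average of the clean ordinates. By Jensen's inequality, the first iterates for $L^\infty$ and for the clean objective differ by at least $\gamma_0\alpha/\{\beta(\alpha+\beta\bar I)\}$. This does not vanish as $n\to\infty$ if $\bar I$ stays bounded.

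\section{Accuracy of the estimate}\label{sec:stat}

A stable path is useful only if it ends near the true parameter. Let $\hat\theta(x)$ be any minimizer over $\Theta$ of the objective of scheme (T) computed from $x$. Let $P_\theta$ be the law of $n$ observations of the centered Gaussian series with spectral density $S_\theta$.

\begin{theorem}[Optimal rate and efficiency]\label{thm:stat}
Let Assumptions~\ref{as:model} and~\ref{as:data} hold for an identifiable model, with $S_*=S_{\theta^*}$.
\begin{enumerate}
\item[(a)] For all $k\ge0$ and $2\le p\le\alpha n/4$,
\[
\E\sup_{h\in\mathcal H_k}\|\hat\theta(X+h)-\theta^*\|^2\le C\Big\{\frac1n+\frac{(k+1)^2}{p^2}\Big\}.
\]
The constant is independent of $p$, and for Gaussian $X$ it is uniform in $\theta^*\in\Theta$. If the hypotheses of Proposition~\ref{prop:global} hold for all $\nu\in\mathcal N$, then also
\[
\E\sup_{L'\in\mathcal C_k}\|\theta^{(m)}[L']-\theta^*\|^2\le C\Big\{e^{-c\Gamma_m}+\frac1n+\frac{(k+1)^2}{p^2}\Big\},
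\]
with constants that may depend on $\theta^*$, $\theta^{(0)}$ and the step sizes.
\item[(b)] There is $c>0$ such that, for every estimator $\tilde\theta$ and all $0\le k\le n$,
\[
\sup_{\theta\in\Theta}P_\theta\Big(\sup_{h\in\mathcal H_k}\|\tilde\theta(X+h)-\theta\|\ge c\Big\{\frac1{\sqrt n}+\frac kn\Big\}\Big)\ge\frac14 .
\]
\item[(c)] Let $X$ be Gaussian and $\theta^*\in\operatorname{int}\Theta$. Suppose that $p/n\to0$ and $(k+1)\sqrt n/p\to0$. Then, for any possibly data-dependent $h\in\mathcal H_k$,
\[
\sqrt n\,\{\hat\theta(X+h)-\theta^*\}\to N\big(0,F(\theta^*)^{-1}\big)\quad\text{in distribution}.
\]
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:stat} for the proof. By (a) and (b), the single choice $p=\lfloor\alpha n/4\rfloor$ is minimax rate optimal for all $k$ at once. The covariance in (c) is the inverse Fisher information of the uncontaminated series, for every $\alpha$. Clipping the periodogram at a fixed level, in contrast, inflates the variance \citep{GG}. If $k=o(\sqrt n)$, then $p=\lceil(k+1)^{1/2}n^{3/4}\rceil$ meets the conditions of (c). If $k/\sqrt n\to\infty$, part (b) rules out the rate $n^{-1/2}$.

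\section{Discussions}\label{sec:disc}

Three limitations remain. The first is computational. A direct evaluation of the gradient in (T) takes $O(p^3)$ operations. Scheme (C) costs no more per step than the method of \citet{TY} once the pilot is formed, but we have not shown that it attains the minimax rate.

The second concerns the spectra. Assumption~\ref{as:data} excludes long memory and spectral zeros. Parts (a) and (b) of Theorem~\ref{thm:main} do not use this assumption, but the bias calculation does.

The third concerns the disturbances. An isolated spike or a level shift in the time domain can have a Hankel matrix of full rank, and such disturbances are not covered.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection*{Parts (a) and (b)}

Let $L',L''\in\mathcal K$, and let $\delta_m$ be the distance between their $m$-th iterates. Since $\Pi$ is nonexpansive, $\delta_{m+1}\le(1+\Lambda\gamma_m)\delta_m+\gamma_m\rho(L',L'')$. Hence
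\begin{equation}\label{eq:gron}
\delta_m\le\Gamma_me^{\Lambda\Gamma_m}\rho(L',L''),
\end{equation}
and Proposition~\ref{prop:grad} gives (a).

By the Arzel\`a--Ascoli theorem, $\mathcal K$ is compact in $C^2(\Theta)$ modulo constants. Consequently,
\begin{equation}\label{eq:AA}
L\mapsto\nabla^2L\ \text{ is uniformly continuous from $(\mathcal K,\rho)$ to the supremum norm.}
\end{equation}

\begin{lemma}\label{lem:path}
Let $\sup_m\gamma_m<2/\Lambda$, and let $\theta^{(0)}$ be regular for $L\in\mathcal K$ with limit $\theta^\dagger$. There are $\eta_L,C_L,\mu>0$ such that, for all $m$ and all $L',L''\in\mathcal K$ within distance $\eta_L$ of $L$,
\[
\delta_m\le C_L\,\rho(L',L''),\qquad\|\theta^{(m)}[L']-\theta^\dagger\|\le C_L\big\{e^{-\mu\Gamma_m}+\|\nabla L'(\theta^\dagger)\|\big\}.
\]
\end{lemma}

\begin{proof}
Choose $\mu>0$ and a closed ball $\mathcal B\subset\Theta$ with center $\theta^\dagger$ and radius $r$ such that $\nabla^2L\succeq2\mu I$ on $\mathcal B$ and $\gamma_m(\Lambda+\mu)\le2$ for all $m$. By \eqref{eq:AA}, we can take $\eta_L\le\mu r$ so small that $\nabla^2L'\succeq\mu I$ on $\mathcal B$. The $m$-th update map of $L'$ is then $(1-\mu\gamma_m)$-Lipschitz on $\mathcal B$. It moves $\theta^\dagger$ by at most $\gamma_m\|\nabla L'(\theta^\dagger)\|\le\gamma_m\mu r$, so it maps $\mathcal B$ into itself. The same holds for $L''$.

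Choose $m_0$ with $\|\theta^{(m_0)}[L]-\theta^\dagger\|\le r/2$. By \eqref{eq:gron}, after decreasing $\eta_L$, both paths lie in $\mathcal B$ at time $m_0$ and hence afterwards. For $m\ge m_0$,
\[
\delta_{m+1}\le(1-\mu\gamma_m)\delta_m+\gamma_m\rho(L',L'').
\]
Thus $\delta_m\le\max\{\delta_{m_0},\rho(L',L'')/\mu\}$, and \eqref{eq:gron} covers $m\le m_0$.

The distance $\|\theta^{(m)}[L']-\theta^\dagger\|$ obeys the same recursion with $\|\nabla L'(\theta^\dagger)\|$ in place of $\rho(L',L'')$. For $m\ge m_0$ it is therefore at most $re^{-\mu(\Gamma_m-\Gamma_{m_0})}+\|\nabla L'(\theta^\dagger)\|/\mu$. For $m<m_0$ it is at most $\operatorname{diam}\Theta$.
\end{proof}

Cover $\mathcal L$ by finitely many balls with centers $L\in\mathcal L$ and radii $\eta_L/3$, and let $\eta$ be the smallest radius. Suppose that $\rho(L_n,\mathcal L)\le\eta$. If $Kk/p\le\eta$, then $L_n$ and all of $\mathcal C_k$ lie within $\eta_L$ of one center $L$, and Lemma~\ref{lem:path} gives \eqref{eq:main}. Otherwise, the left side of \eqref{eq:main} is at most $\operatorname{diam}\Theta\le(K\operatorname{diam}\Theta/\eta)\,k/p$. This proves (b).

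\subsection*{Part (c)}

Fix $\theta$ and $i$. Put $g=\partial_i\log S_\theta$, and let $f(x)$ be $\partial_iL_n(\theta)$ as a function of the data. The norm $\|\cdot\|_{\mathcal W}$ is submultiplicative. Hence $S_\theta^a=\exp(a\log S_\theta)$ and $S_*^a$ are bounded in this norm for each real $a$, and so are their products with each other and with $g$.

\begin{lemma}[Fluctuation]\label{lem:var}
In each scheme $\operatorname{Var}f(X)\le C/n$. If $X^{\mathrm G}$ is the centered Gaussian series with spectral density $S_*$, then
\[
|\E f(X)-\E f(X^{\mathrm G})|\le C/\sqrt n,\qquad\Pr(|f(X^{\mathrm G})-\E f(X^{\mathrm G})|>t)\le2e^{-cnt^2}.
\]
The constants do not depend on $p$.
\end{lemma}

\begin{proof}
Each observation occupies at most one antidiagonal of $Y(x)$. Hence, for $w\in\R^n$,
\[
\|Y(w)\|_1\le\sqrt p\,\|Y(w)\|_F\le p\|w\|/\sqrt n,\qquad\|Y(w)\|_\op\le\|w\|_{\ell^1}/\sqrt n .
\]
In (P) the same bounds hold with $p=n$, if $Y(w)$ denotes the diagonal matrix with entries $(2\pi n)^{-1/2}\sum_tw_te^{-\ii t\omega}$.

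By \eqref{eq:grad} and \eqref{eq:res}--\eqref{eq:frame}, $f$ is $C/\sqrt n$-Lipschitz. The covariance matrix of $X^{\mathrm G}$ has norm at most $2\pi\sup S_*$, so Gaussian concentration \citep[Theorem~5.6]{BLM} gives the tail bound.

The $l$-th derivative of $G(Y)$ in a direction $\Delta$ is a sum of products. Each product has $l$ factors $\Delta$ or $\Delta^*$, and its other factors are among the uniformly bounded matrices $G$, $GY$, $Y^*G$ and $Y^*GY$. Using \eqref{eq:mob} in (C), we obtain
\[
|\partial_s^lf(x+sw)|\le C(\|w\|_{\ell^1}/\sqrt n)^l,\qquad l=2,3 .
\]
Now regard $f$ as a function of the innovations. Put $w_j=\sum_{t=1}^n|b_{t-j}|$, so that $w_j\le C$ and $\sum_jw_j\le Cn$. Then
\[
\sum_j(\partial_{\xi_j}f)^2\le C/n,\qquad|\partial_{\xi_j}^2f|\le Cw_j^2/n,\qquad|\partial_{\xi_j}^3f|\le Cw_j^3/n^{3/2}.
\]

Replace the innovations by standard Gaussian variables one at a time (Lindeberg's method). The first two moments agree, so Taylor's formula bounds the total change of $\E f$ by $C\sum_jw_j^3/n^{3/2}\le C/\sqrt n$.

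Finally, let $f_j$ and $f_j'$ be $f$ and $\partial_{\xi_j}f$ with $\xi_j$ set to zero. Both are independent of $\xi_j$, and
\[
|f-f_j-\xi_jf_j'|\le Cw_j^2\xi_j^2/n,\qquad|f_j'-\partial_{\xi_j}f|\le Cw_j^2|\xi_j|/n .
\]
The Efron--Stein inequality yields
\[
\operatorname{Var}f\le\sum_j\E(f-f_j)^2\le\sum_j\{4\E(\partial_{\xi_j}f)^2+Cw_j^4/n^2\}\le C/n .
\]
In both arguments, the passage from finitely many to all innovations is justified by $L^2$ convergence of the series and the Lipschitz property of $f$.
\end{proof}

Let $\nu_n$ be the law of a uniformly chosen eigenvalue of $c_nR_0$. By \eqref{eq:R0} and \eqref{eq:cn}, $\nu_n\in\mathcal N$.

\begin{lemma}[Mean]\label{lem:mean}
Let $X$ be Gaussian. In (T), $|\E f(X)-\partial_iL_{\nu_n}(\theta)|\le C/p$. In the regimes of (P) and (C), $\E f(X)\to\partial_iL_\nu(\theta)$ for the tabulated $\nu$.
\end{lemma}

\begin{proof}
\textbf{Step 1: circulant approximation.}
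Let $V$ be the cyclic shift on $\mathbb C^p$, $(Vy)_s=y_{s-1}$, and put $\Ci(u)=\sum_j\hat u(j)V^j$. The map $\Ci$ is multiplicative. The matrix $\Ci(u)$ is normal with eigenvalues $u(\omega)$, $\omega\in\Omega_p$, and all its diagonal entries equal $\av u_p:=p^{-1}\sum_{\omega\in\Omega_p}u(\omega)$. The matrices $V^j$ and $(1\{s-t=j\})_{s,t}$ differ in at most $|j|$ entries, so
\begin{equation}\label{eq:TC}
\|\To_p(u)-\Ci(u)\|_1\le\|u\|_{\mathcal W}.
\end{equation}

We may write $X_t=\sqrt{2\pi}\sum_ja_j\xi_{t-j}$, where the $\xi_j$ are independent standard Gaussian and the $a_j$ are the Fourier coefficients of $S_*^{1/2}$. Put $\varepsilon_t=(\xi_t+\ii\xi_{t+n'})/\sqrt2$ for $t\in\mathbb Z$. Then $z_t=\sum_ja_j\varepsilon_{t-j}$, and $\varepsilon_1,\dots,\varepsilon_{n'}$ are independent standard complex Gaussian variables. We use them to define $Y_0$.

The matrix $N^{-1/2}(\varepsilon_{s-j+t-1})_{s,t}$ differs from $V^jY_0$ in at most $|j|$ rows. Each row of the difference has expected norm at most $2$. Therefore
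\begin{equation}\label{eq:white}
\E\|Y(X)-\Ci(S_*^{1/2})Y_0\|_1\le2\sum_j|j||a_j|\le C .
\end{equation}

Consider (T) and put $r=S_*/S_\theta$. In the first line of \eqref{eq:grad}, replace $\To_p$ by $\Ci$. All the inverses are bounded, so by \eqref{eq:TC} and the resolvent identity the error is $O(1/p)$. Then \eqref{eq:res} and \eqref{eq:white} give
\begin{equation}\label{eq:rep}
\E\Big|f(X)+\frac\alpha p\tr\big[\psi\big(c_n\Ci(r^{1/2})R_0\Ci(r^{1/2})\big)\Ci(g)\big]\Big|\le\frac Cp .
\end{equation}
The trace in \eqref{eq:rep} equals $(p\av g_p-Z)/\beta$, where
\[
Z=\tr\big[\{\Ci(\alpha/r)+\beta c_nR_0\}^{-1}\Ci(g/r)\big].
\]

\textbf{Step 2: approximate commutation.}
Put $M=\sup(\alpha/r)$, $w=1-\alpha/(Mr)$ and $Q=(I+\beta c_nR_0/M)^{-1}$. Then $0\preceq Q\preceq I$, and $0\le w\le\varrho$ for a constant $\varrho\in(0,1)$. Since $\Ci(\alpha/r)+\beta c_nR_0=M\{Q^{-1}-\Ci(w)\}$,
\[
Z=M^{-1}\sum_{l\ge0}\tr\big[\{Q\Ci(w)\}^lQ\,\Ci(g/r)\big].
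\]
Let $V'$ be the permutation matrix that shifts columns cyclically to the right. By the Hankel structure, $VY_0-Y_0V'$ vanishes outside its first row and first column, so its rank is at most two. With $(a,b)=(1,\beta c_n/M)$, we have $VQV^*=G(VY_0)$ and $Q=G(Y_0V')$. Thus \eqref{eq:res} gives $\|VQ-QV\|_1\le4$. It follows that $\|V^jQ-QV^j\|_1\le4|j|$, and so
\[
\|\Ci(w)Q-Q\Ci(w)\|_1\le4\|w\|_{\mathcal W}.
\]
At most $l^2$ swaps of adjacent factors turn $\{Q\Ci(w)\}^lQ$ into $Q^{l+1}\Ci(w^l)$. Each swap costs at most $4\|w\|_{\mathcal W}\varrho^{l-1}$ in trace norm. These costs are summable in $l$, so
\begin{equation}\label{eq:Z}
\Big|Z-M^{-1}\sum_{l\ge0}\tr[Q^{l+1}\Ci(w^lg/r)]\Big|\le C .
\end{equation}

\textbf{Step 3: modulation invariance.}
The law of $(\varepsilon_t)_{t\le n'}$ is invariant under $\varepsilon_t\mapsto e^{\ii\phi t}\varepsilon_t$ for every $\phi$. This is the reason for folding the series. The transformation conjugates $R_0$ by $\operatorname{diag}(e^{\ii\phi s})_{s\le p}$. Hence
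\begin{equation}\label{eq:diag}
\E\chi(R_0)\ \text{is diagonal for every bounded continuous function }\chi .
\end{equation}
In particular,
\[
p^{-1}\E\tr[Q^{l+1}\Ci(w^lg/r)]=\av{w^lg/r}_p\int(1+\beta u/M)^{-l-1}\,\nu_n(\dd u).
\]
Summing the geometric series in \eqref{eq:Z} gives
\[
p^{-1}\E Z=\Big\langle g\int(\alpha+\beta ru)^{-1}\nu_n(\dd u)\Big\rangle_p+O(1/p).
\]
By \eqref{eq:rep}, $\E f(X)=-\alpha\av{g\Psi_{\nu_n}(r)}_p+O(1/p)$. The function $g\Psi_{\nu_n}(r)$ is uniformly Lipschitz in $\omega$, because $0\le r\Psi_\nu'(r)\le1/(4\alpha\beta)$. Replacing $\av\cdot_p$ by $\av\cdot$ therefore costs $O(1/p)$. This settles (T).

\textbf{Step 4: the other schemes.}
In (C), \eqref{eq:R0} gives $\E\|R_0-I\|_1\le p\sqrt{p/N}=o(p)$. Combining this with \eqref{eq:res}, \eqref{eq:white}, the resolvent identity and \eqref{eq:TC}, we get
\[
\E\big\|(\tau I+R(X))^{-1}-\To_p\big(1/(\tau+S_*)\big)\big\|_1=o(p).
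\]
For even $u$, the quantity $e_\omega^*\To_p(u)e_\omega$ is the Fej\'er mean of $u$, which is within $\|u\|_{\mathcal W}/p$ of $u(\omega)$. By \eqref{eq:mob} and \eqref{eq:frame}, $J$ may thus be replaced by $S_*$ in $f$ with an error that vanishes in mean. What remains is a Riemann sum for $\partial_iL_{\delta_1}(\theta)$.

In (P), take $p=n$ and $X^\circ=\sqrt{2\pi}\,\Ci(S_*^{1/2})(\xi_1,\dots,\xi_n)^\top$. The counting argument for \eqref{eq:white} gives $\E\|X-X^\circ\|\le C$, so $\E|f(X)-f(X^\circ)|\le C/\sqrt n$. At $\omega\in\Omega_n\setminus\{0,\pi\}$, the periodogram of $X^\circ$ is $S_*(\omega)$ times a standard exponential variable. Hence $\E f(X^\circ)$ is, up to $O(1/n)$, a Riemann sum for $\partial_iL_{\mathrm{Exp}(1)}(\theta)$.
\end{proof}

Each $L_\nu$ is an average of objectives \eqref{eq:L} with $p=1$, so it lies in $\mathcal K$. The map $\nu\mapsto L_\nu$ is continuous from the weak topology to $(\mathcal K,\rho)$, by bounded convergence and equicontinuity of the gradients. The set $\mathcal L$ of population objectives is therefore compact.

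Take $\eta$ from (b). All gradients are $\Lambda$-Lipschitz. Hence $\rho(L_n,L_\nu)\le\eta$ as soon as the gradients are within $\eta/2$ on a fixed finite $\eta/(4\Lambda)$-net of $\Theta$. Apply Lemmas~\ref{lem:var} and~\ref{lem:mean} on this net, with $\nu=\nu_n$ in (T). For large $n$ the biases are below $\eta/4$. Thus $\Pr\{\rho(L_n,\mathcal L)>\eta\}$ is at most $C/n$ by Chebyshev's inequality, and at most $Ce^{-cn}$ for Gaussian $X$. Part (b) and the Borel--Cantelli lemma complete the proof. \qed

\section{Proof of Proposition~\ref{prop:global}}\label{app:global}

Write $L=L_\nu$, $S_\dagger=S_{\theta^\dagger}$ and $\theta_m=\theta^{(m)}[L]$. Since $\nu\ne\delta_0$, we have $\Psi_\nu'>0$. Therefore
\begin{equation}\label{eq:sign}
\Psi_\nu(S_*/S_\theta)\ \text{has the sign of}\ S_\dagger-S_\theta .
\end{equation}
At each $\omega$, the derivative of the integrand of $L$ with respect to $\log S_\theta$ is $-\alpha\Psi_\nu(S_*/S_\theta)$. By \eqref{eq:sign} and identifiability, $\theta^\dagger$ is the unique minimizer of $L$. Moreover,
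\begin{equation}\label{eq:hess}
\nabla L(\theta^\dagger)=0,\qquad\nabla^2L(\theta^\dagger)=2\alpha\kappa^{-1}\Psi_\nu'(1/\kappa)F(\theta^\dagger)\succ0 .
\end{equation}

Put $D_m=(\theta_m-\theta_{m+1})/\gamma_m$. The characterization of the projection reads
\[
(\nabla L(\theta_m)-D_m)^\top(\theta'-\theta_{m+1})\ge0\qquad(\theta'\in\Theta).
\]
Taking $\theta'=\theta_m$ and using $\|\nabla^2L\|_\op\le\Lambda$, we obtain
\[
L(\theta_{m+1})\le L(\theta_m)-\gamma_m(1-\Lambda\gamma_m/2)\|D_m\|^2 .
\]
As $\Gamma_m\to\infty$, we have $\liminf\|D_m\|=0$. Some cluster point $\theta$ of the path therefore satisfies $\nabla L(\theta)^\top(\theta'-\theta)\ge0$ for all $\theta'\in\Theta$. It suffices to show that $\theta=\theta^\dagger$. Indeed, $L(\theta_m)$ then decreases to $\min L$, which forces $\theta_m\to\theta^\dagger$.

Suppose that $\theta\ne\theta^\dagger$. We exhibit a direction $v$, pointing from $\theta$ into $\Theta$, such that $v^\top\nabla\log S_\theta$ has the sign of $S_\dagger-S_\theta$. By \eqref{eq:sign}, this gives the contradiction $v^\top\nabla L(\theta)<0$.

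In case (i), take $v=\theta^\dagger-\theta$. Then
\[
v^\top\nabla\log S_\theta=\frac{\varphi(S_\dagger)-\varphi(S_\theta)}{S_\theta\,\varphi'(S_\theta)} .
\]

In case (ii), $\theta$ is an interior point, so every direction is admissible. Write $S_\theta=Q/P$ and $S_\dagger=Q_\dagger/P_\dagger$, with positive cosine polynomials of degree at most $s$ in the numerators and at most $r$ in the denominators. Then $\partial_i\log S_\theta=(P\partial_iQ-Q\partial_iP)/(PQ)$. Since $F(\theta)$ is nonsingular, these $r+s+1$ numerators are linearly independent. They therefore span the cosine polynomials of degree at most $r+s$. So we can choose $v$ with
\[
v^\top\nabla\log S_\theta=\frac{Q_\dagger P-QP_\dagger}{PQ}=\frac{P_\dagger}Q(S_\dagger-S_\theta).
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:stat}}\label{app:stat}

\subsection*{Part (a)}

By the first paragraph of Appendix~\ref{app:global}, $\theta^*$ is the unique minimizer of $L_\nu$ for each $\nu\in\mathcal N$, and \eqref{eq:hess} holds with $\kappa=1$. That paragraph does not use that $\theta^*$ is an interior point.

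The Hessian in \eqref{eq:hess} and the difference $L_\nu(\theta)-L_\nu(\theta^*)$ are continuous in $(\theta,\theta^*,\nu)$ on the compact set $\Theta^2\times\mathcal N$. Together with \eqref{eq:AA}, this yields $\mu,r,\eta>0$, independent of $(\theta^*,\nu)$, with the following property. If $L'\in\mathcal K$ and $\rho(L',L_\nu)\le2\eta$, then all minimizers of $L'$ lie in $\mathcal B=\{\theta\in\Theta:\|\theta-\theta^*\|\le r\}$, and $\nabla^2L'\succeq\mu I$ on $\mathcal B$.

A minimizer $\theta'$ of such an $L'$ satisfies $\nabla L'(\theta')^\top(\theta^*-\theta')\ge0$. Hence
\[
\mu\|\theta'-\theta^*\|^2\le\{\nabla L'(\theta')-\nabla L'(\theta^*)\}^\top(\theta'-\theta^*)\le\|\nabla L'(\theta^*)\|\,\|\theta'-\theta^*\| .
\]

We may assume that $Kk/p\le\eta$, since otherwise the claim follows from the boundedness of $\Theta$. On the event $\{\rho(L_n,L_{\nu_n})\le\eta\}$, Proposition~\ref{prop:grad} then gives
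\[
\sup_{h\in\mathcal H_k}\|\hat\theta(X+h)-\theta^*\|\le\mu^{-1}\{\|\nabla L_n(\theta^*)\|+Kk/p\}.
\]
By Lemmas~\ref{lem:var} and~\ref{lem:mean},
\[
\E\|\nabla L_n(\theta)-\nabla L_{\nu_n}(\theta)\|^2\le C(n^{-1}+p^{-2})\qquad(\theta\in\Theta).
\]
At $\theta^*$ this bounds $\E\|\nabla L_n(\theta^*)\|^2$. On a finite net, it bounds the probability of the complementary event by $C(n^{-1}+p^{-2})$. On that event the error is at most $\operatorname{diam}\Theta$. This proves the first bound. For Gaussian $X$, the constants in the two lemmas depend on $S_*$ only through $\|\log S_*\|_{\mathcal W}$, which gives the uniformity.

For the iterates, argue in the same way, using the second inequality of Lemma~\ref{lem:path} and the finite cover that follows it. All the limits $\theta^\dagger$ equal $\theta^*$ by Proposition~\ref{prop:global}.

\subsection*{Part (b)}

We use the transportation inequality of \citet{Marton}; see also \citet[Chapter~8]{BLM}. If $Q$ is a product probability measure on $\R^n$, then any $P$ can be coupled with $Q$ so that the expected number of differing coordinates is at most $\{n\operatorname{KL}(P\|Q)/2\}^{1/2}$. Couplings in Hamming distance were used for lower bounds under data manipulation by \citet{ASZ}.

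Fix $\theta_0\in\operatorname{int}\Theta$, and let $\theta_1\in\Theta$ be at distance $\delta$ from it. For covariance matrices with eigenvalues in a fixed compact subset of $(0,\infty)$,
\[
\operatorname{KL}\big(N(0,\Sigma)\,\|\,N(0,\Sigma')\big)\le C\|\Sigma-\Sigma'\|_F^2 .
\]
Let $Q=N(0,2\pi\Ci(S_{\theta_0}))$, with the circulant of size $n$. This is a product measure in the real Fourier basis. By \eqref{eq:TC} and $\|\To_n(S_{\theta_1}-S_{\theta_0})\|_F\le C\sqrt n\,\delta$,
\[
\operatorname{KL}(P_{\theta_1}\|P_{\theta_0})\le Cn\delta^2,\qquad\operatorname{KL}(P_{\theta_j}\|Q)\le C(1+n\delta^2)\quad(j=0,1).
\]

Suppose first that $k\ge K_0\sqrt n$, and take $\delta=c_0k/n$. If $K_0$ is large and $c_0$ is small, we can couple $X\sim P_{\theta_j}$ with $W\sim Q$ so that the expected number of differing Fourier coordinates is at most $C(\sqrt n+n\delta)\le k/8$. With probability at least $3/4$, the vector $W-X$ is then a sum of at most $k/2$ sinusoids, and so it lies in $\mathcal H_k$. For at least one $j$, we have $\|\tilde\theta(W)-\theta_j\|\ge\delta/2$ with probability at least $1/2$. For this $j$,
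\[
P_{\theta_j}\Big(\sup_{h\in\mathcal H_k}\|\tilde\theta(X+h)-\theta_j\|\ge\delta/2\Big)\ge\frac14 .
\]

If $k<K_0\sqrt n$, take $h=0$ and $\delta=c_0/\sqrt n$. For small $c_0$, Pinsker's inequality bounds the total variation distance between $P_{\theta_0}$ and $P_{\theta_1}$ by $1/2$. The last display then holds again for some $j$. In both cases $\delta/2\ge c(n^{-1/2}+k/n)$.

\subsection*{Part (c)}

\textbf{Step 1: reduction to the clean score.}
Since $p/N\to0$, \eqref{eq:R0} and \eqref{eq:cn} give $c_n\to1$ and $\nu_n\to\delta_1$. The proof of (a) shows that $\rho(L_n,L_{\nu_n})\to0$ in probability.

On the event $\{\rho(L_n,L_{\nu_n})\le\eta\}$, for large $n$, both $\hat\theta(X)$ and $\hat\theta(X+h)$ lie in $\mathcal B$. Their optimality conditions and strong convexity give
\[
\|\hat\theta(X+h)-\hat\theta(X)\|\le Kk/(\mu p)=o(n^{-1/2}).
\]
With probability tending to one, $\hat\theta(X)$ is an interior point, and
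\[
0=\nabla L_n(\theta^*)+H_n\{\hat\theta(X)-\theta^*\}.
\]
Here $H_n$ is the average Hessian along the segment. By \eqref{eq:AA}, \eqref{eq:hess} and $\psi'(1)=1$, it converges in probability to $2\alpha F(\theta^*)$.

It remains to show that $\sqrt n\,\nabla L_n(\theta^*)\to N(0,4\alpha^2F(\theta^*))$. Fix $v\ne0$, and put $g=v^\top\nabla\log S_{\theta^*}$ and $B=\To_p(g)$. By \eqref{eq:rep} with $r\equiv1$, \eqref{eq:TC} and $\sqrt n/p\to0$, it suffices to prove that
\begin{equation}\label{eq:clt}
\sqrt n\,p^{-1}\tr[\psi(c_nR_0)B]\to N(0,2\av{g^2}).
\end{equation}

\textbf{Step 2: linearization.}
Let $\Xi=p^{-1}\tr[\{\psi(c_nR_0)-(R_0-I)\}B]$. The diagonal of $B$ is constant, so $\E\Xi=0$ by \eqref{eq:R0}, \eqref{eq:cn} and \eqref{eq:diag}.

Put $G=(\alpha I+\beta c_nR_0)^{-1}$ and $D=c_nGBG-B$. As a function of $Y_0$, $\Xi$ has the differential $2p^{-1}\operatorname{Re}\tr[Y_0^*D\,\dd Y_0]$. Moreover $\|\dd Y_0\|_F\le\sqrt{p/N}\,\|\dd\varepsilon\|$. The Gaussian Poincar\'e inequality gives
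\[
\operatorname{Var}\Xi\le\frac C{pN}\E\tr(D^2R_0)\le\frac C{pN}\E\big[\|D\|_\op\|D\|_F\|R_0\|_F\big].
\]
Here $\|D\|_\op\le C$ and $\|D\|_F\le C(\|R_0-I\|_F+|c_n-1|\sqrt p)$. By \eqref{eq:R0}, $\E\|D\|_F^2=o(p)$ and $\E\|R_0\|_F^2=O(p)$. Hence $\operatorname{Var}\Xi=o(1/n)$.

\textbf{Step 3: the linear term.}
Let $P_t$ map $\varepsilon=(\varepsilon_1,\dots,\varepsilon_{n'})^\top$ to its window $(\varepsilon_t,\dots,\varepsilon_{t+p-1})^\top$. Then
\[
p^{-1}\tr[(R_0-I)B]=\varepsilon^*A\varepsilon-\tr A,\qquad A=\frac1{pN}\sum_{t=1}^NP_t^*BP_t .
\]
Each index lies in at most $p$ windows. Hence $\|A\|_\op\le\sup|g|/N$ and $|A_{ab}|\le|\hat g(a-b)|/N$. For $p\le a\le N$, we have exactly $A_{ab}=(1-|a-b|/p)_+\,\hat g(a-b)/N$. Since $p\to\infty$ and $p/N\to0$,
\[
N\|A\|_F^2\to\sum_j|\hat g(j)|^2=\av{g^2}>0 .
\]
The quadratic form has the law of $\sum_j\lambda_j(E_j-1)$, where the $\lambda_j$ are the eigenvalues of $A$ and the $E_j$ are independent standard exponential variables. As $\|A\|_\op/\|A\|_F\to0$ and $n/N\to2$, Lyapunov's theorem gives \eqref{eq:clt}. \qed

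\end{document}
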